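# Multi-task revenue maximization with unknown base values

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who operates in many related markets can pool their data. In the multi-task model of Vitercik and Yan (NeurIPS 2021), the values of $n$ buyers for $m$ items have the same unknown distribution in each of $T$ tasks, up to an unknown additive *base value* for each buyer and task. The seller sees $L$ samples per task. The known guarantee treats errors in the estimated base values as adversarial noise, and loses order $1/\sqrt{Lm}$ per item however many tasks there are. We ask what ignorance of the base values really costs. For a typical task, whose base values are uniformly random, we prove that the minimax loss per item against Myerson's optimal auction is

$$\tilde\Theta\left(\Big(\frac{n}{LT}\Big)^{2/3}+\min\Big\{\frac{n}{Lm},\ \frac1{\sqrt{Lm}}\Big\}\right)$$

whenever $LT\ge n$. The value distributions are arbitrary bounded distributions, with no smoothness or regularity. With enough tasks, the total loss over all items is therefore $\tilde O(n/L)$, where the previous bound was $\tilde O(\sqrt{m/L})$. No such improvement is possible for the worst task. The main tool is an inequality showing that a pricing error, averaged over the seller's cost, is only as expensive as it is easy to detect.

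## 1 Introduction

Learning an auction from samples takes a good deal of data, and a seller who enters a new market usually has little. She may, however, have data from many other markets whose buyers have similar tastes and different incomes. Vitercik and Yan [19] modeled this by writing each value as a task-specific base value plus an item-specific random term. They estimate the differences between base values by sample means, translate all the data to the task of interest, and lower every sample by the estimation error. Empirical revenue maximization is stable under such noise, so this yields a guarantee.

One term of that guarantee does not shrink with the number of tasks. A task contains $Lm$ values per buyer, so its base values are estimated to within about $1/\sqrt{Lm}$, and the algorithm gives up that much on every item. The loss appears to be inherent. For many distributions no estimator is more accurate, and a price that is slightly too high can lose a constant fraction of the sales.

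These two difficulties arise for different distributions, though. If the distribution has an atom at the optimal price, a small error is expensive, but the atom reveals the base value. If the distribution is smooth, the base value is hard to locate, but revenue is flat near the optimal price. This raises our question: *can an error in the base values be both hard to detect and expensive?*

### 1.1 Summary of main contributions and overview of techniques

We show that for a bounded number of buyers this happens only for a small fraction of base values. For a typical task, the cost of the unknown base values is the square of the previous bound. It grows linearly with $n$ until it meets that bound at $n=\sqrt{Lm}$. Theorem 4.1 and Propositions 4.6 and 4.7 determine the loss in all four parameters, up to logarithmic factors. They hold even when $L=1$.

| Tasks covered | Benchmark for each item | Loss per item | Source |
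|---|---|---|---|
| Every task | Second price with reserves | $\tilde O\big(\sqrt{n/(LT)}+1/\sqrt{Lm}\big)$ | [19] |
| Worst task, $n=1$ | Optimal price | $\Omega\big(1/\sqrt{Lm}\big)$ | Proposition 4.8 |
| Typical task | Optimal auction | $\tilde\Theta\big((n/(LT))^{2/3}+\min\{n/(Lm),1/\sqrt{Lm}\}\big)$ | Theorem 4.1, Propositions 4.6, 4.7 |

Table 1: Multi-task guarantees. The first row is the argument of [19, Theorem 4.1], applied item by item in our normalization.

The proof has three steps. First, we ask the learner for a price at every possible production cost, and score it by its profit integrated over costs. For every distribution, the variance of the excess score is at most a constant times its mean (Theorem 3.2). Second, we choose the base values of all tasks and the prices of all items jointly, using this score in place of sample means. The variance bound gives a fast rate, although the base values themselves may remain uncertain. Third, we bound the loss of an $n$-buyer auction by single-buyer scores. A buyer's competitors act as a production cost, and a random base value makes that cost random.

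Our results are statistical. The joint optimization is an exhaustive search, and we do not know how to perform it in polynomial time.

### 1.2 Related research

**Multi-task mechanism design:** The closest work is that of Vitercik and Yan [19], whose model we use. We know of no later improvement to their multi-task bounds. Devanur et al. [7] learn auctions from observed side information, whereas our base values are hidden. Chen et al. [4] transfer between markets related by utility shifts, in a parametric logit model with bandit feedback. Counting shared and task-specific parameters separately goes back to Baxter [3].

**Single-task sample complexity:** Following Cole and Roughgarden [5], Guo et al. [9] proved that the optimal loss with $N$ samples of bounded values is $\tilde\Theta(\sqrt{n/N})$. The exponent $2/3$ in our first term is familiar from pricing under a monotone hazard rate [10] and from monotone function estimation. Our focus is the second term, which has no single-task counterpart. Our auctions resemble the $t$-level auctions of Morgenstern and Roughgarden [12].

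**Smoothness and dispersion:** Dispersion [1, 19] and smoothed analyses of auctions [15] control volatility by spreading out the value distribution. A random base value only translates the distribution, so all of its atoms survive.

**Location estimation and scoring rules:** Compton and Valiant [6] study how the sharp features of a distribution help to locate it. We bound lost revenue and not location error. Our score is the profit in the screening problem of Mussa and Rosen [13] with quadratic cost. Building a score by mixing simple decision problems follows Schervish [16], and deriving fast rates from a variance bound is standard [2].

## 2 Notation

There are $n$ additive buyers, $m$ items and $T$ tasks. For each buyer $i$ and item $j$ there is an unknown distribution $\mathcal D_{ij}$ on $[0,1]$. Task $t$ has unknown base values $\boldsymbol b^{(t)}\in[0,1]^n$. The learner observes

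$$v_{ij}^{(\ell,t)}=b_i^{(t)}+z_{ij}^{(\ell,t)}\qquad(\ell\in[L],\ t\in[T]),$$

where the $z_{ij}^{(\ell,t)}\sim\mathcal D_{ij}$ are independent of each other and of the base values.

For each task and item, the learner returns an *auction*: a dominant-strategy incentive compatible, individually rational, single-item mechanism. Learners and auctions may be randomized. Let $\mathrm{rev}_{tj}$ be the auction's expected revenue on fresh values from task $t$, and let $\mathrm{OPT}_{tj}$ be the largest expected revenue of any auction. We study

$$\mathrm{loss}_t=\frac1m\sum_{j=1}^m\big(\mathrm{OPT}_{tj}-\mathrm{rev}_{tj}\big).$$

This benchmark is at least the revenue of the best second-price auctions with non-anonymous reserves, which is the benchmark in [19].

We write $x^+=\max\{x,0\}$ and $\Lambda=\log(2LTm)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and tildes hide powers of $\Lambda$.

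## 3 Scoring prices for a single buyer

Throughout this section, $z\sim\mathcal D$ is supported in $[-2,1]$. Allowing negative values lets us recenter the data later.

### 3.1 Price rules

Let $q(r)=\Pr[z\ge r]$. A seller with production cost $c$ who posts price $r$ earns $\Pi(r,c)=(r-c)q(r)$, with $\Pi(\infty,c)=0$. The optimal profit $\Pi^*(c)=\max_r\Pi(r,c)$ is convex, nonincreasing and 1-Lipschitz.

A *price rule* is a nondecreasing function $p:\mathbb R\to\mathbb R\cup\{\infty\}$ with $p(c)\ge c-1$. Its *index* is

$$h_p(z)=\sup\{c:p(c)\le z\}\le z+1.$$

Its translate by $\sigma$ is $(p\oplus\sigma)(c)=\sigma+p(c-\sigma)$, which has index $\sigma+h_p(v-\sigma)$ at $v$.

Let $p^*(c)$ be an optimal price if $c$ is below the top of the support, and $\infty$ otherwise. The usual exchange argument shows that $p^*$ is nondecreasing, and $p^*(c)>c$. Its index $\varphi=h_{p^*}$ is the ironed virtual value, and $\varphi(z)\le z$. We use Myerson's theorem [14] in its form for general distributions [11].

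**Fact 3.1.** *(a) For all $r$ and $c$, $\ \Pi^*(c)=\mathbb E(\varphi(z)-c)^+$ and $\Pi(r,c)\le\mathbb E[(\varphi(z)-c)\mathbf 1\{z\ge r\}]$.*

*(b) Suppose independent buyers have values $b_i+z_i$, and let $w_i=b_i+\varphi_i(z_i)$. An auction with allocation probabilities $y_i$ has expected revenue at most $\mathbb E\sum_iy_iw_i$. The optimal revenue is $\mathbb E\max\{0,w_1,\dots,w_n\}$.*

For a *cutoff* $\lambda$, define the score of a rule and the quantity it sells:

$$s_\lambda(p;z)=\int_\lambda^\infty(p(c)-c)\mathbf 1\{z\ge p(c)\}\,dc,\qquad x_\lambda(p;z)=\int_\lambda^\infty\mathbf 1\{z\ge p(c)\}\,dc=(h_p(z)-\lambda)^+.$$

Let $S_\lambda(p)$ and $X_\lambda(p)$ be their expectations. The regret at cost $c$ and the integrated regret are

$$g_p(c)=\Pi^*(c)-\Pi(p(c),c)\ge0,\qquad G_\lambda(p)=\int_\lambda^\infty g_p(c)\,dc=S_\lambda(p^*)-S_\lambda(p).$$

All of these integrands vanish for $c>2$. For $\lambda\ge-10$, the integrals are $O(1)$ and are $O(1)$-Lipschitz in $\lambda$.

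### 3.2 Expensive errors are detectable

At a single cost, two very different prices can earn the same profit, so the difference in profit can have mean zero and large variance. Integrating over costs rules this out.

**Theorem 3.2.** *Let $p$ be a price rule, let $\lambda\ge-10$, and let $e(z)=|x_\lambda(p;z)-x_\lambda(p^*;z)|$. Then*

$$\mathbb E\,e(z)^2\le2G_\lambda(p)\qquad\text{and}\qquad\mathbb E\big(s_\lambda(p^*;z)-s_\lambda(p;z)\big)^2=O\big(G_\lambda(p)\big).$$

*Proof.* Write $G=G_\lambda(p)$ and assume $\lambda\le2$. By Fact 3.1(a),

$$g_p(c)\ge\mathbb E\big[(\varphi(z)-c)^+-(\varphi(z)-c)\mathbf 1\{z\ge p(c)\}\big].$$

The bracket is nonnegative, and it equals $|\varphi(z)-c|$ when $c$ is strictly between $h_p(z)$ and $\varphi(z)$. Such costs $c\ge\lambda$ form an interval of length $e(z)$ on one side of $\varphi(z)$. Integrating over $c$ gives $G\ge\frac12\mathbb Ee^2$.

For the second claim, restrict to $c\in[\lambda,2]$ and cap both rules at 2, which changes neither score. Prices and costs now lie in an interval of length $B=13$. Let $\underline p=\min\{p,p^*\}$, $\bar p=\max\{p,p^*\}$ and $a=\bar p-\underline p$. Let $J(c,z)=\mathbf 1\{\underline p(c)\le z<\bar p(c)\}$. Since both rules are monotone, $\int_\lambda^2J(c,z)\,dc=e(z)$.

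Up to a sign that depends only on $c$, the integrands of the two scores differ by

$$a(c)\mathbf 1\{z\ge\underline p(c)\}-(\bar p(c)-c)J(c,z).\tag{1}$$

The scores therefore differ by at most $A(z)+Be(z)$, where $A(z)=\int_\lambda^2a(c)\mathbf 1\{z\ge\underline p(c)\}\,dc$. It remains to bound $\mathbb EA^2$.

The expectation of (1) is $\pm g_p(c)$, so

$$a(c)\,q(\underline p(c))\le g_p(c)+B\,\mathbb EJ(c,z).$$

Also, for $c'\ge c$, $J(c',z)=1$ implies $z\ge\underline p(c)$. Expanding the square, as in the proof of Hardy's inequality,

$$\begin{aligned}\mathbb EA^2&=2\int_\lambda^2a(c)\int_c^2a(c')\,q(\underline p(c'))\,dc'\,dc\\&\le2\int_\lambda^2a(c)\Big(G+B\,\mathbb E\big[e(z)\mathbf 1\{z\ge\underline p(c)\}\big]\Big)dc\ \le\ 2B^2G+2B\,\mathbb E[Ae].\end{aligned}$$

Since $2BAe\le\frac12A^2+2B^2e^2$, we obtain $\mathbb EA^2\le4B^2G+4B^2\mathbb Ee^2\le12B^2G$. $\square$

To see what this means, let $p'$ be optimal for a second distribution $\mathcal D'$, such as a translate of $\mathcal D$. Let $G$ be the integrated regret of $p'$ under $\mathcal D$, and $G'$ that of $p^*$ under $\mathcal D'$. If $H$ is the Hellinger distance between the distributions, Cauchy–Schwarz gives

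$$G+G'=(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal D'})[s_\lambda(p^*;z)-s_\lambda(p';z)]=O\big(H\sqrt{G+G'}\big).$$

Thus $G=O(H^2)$. A translation that $N$ samples cannot detect costs only $O(1/N)$.

We use Theorem 3.2 through the following consequence of Bernstein's inequality. Suppose $Y_1,\dots,Y_M$ are independent, $|Y_k|=O(1)$ and $\mathbb EY_k^2=O(\mathbb EY_k)$. Then with probability at least $1-2e^{-u}$, their average satisfies

$$|\bar Y-\mathbb E\bar Y|\le\tfrac12\mathbb E\bar Y+O(u/M).\tag{2}$$

This applies to $s_\lambda(p^*;z)-s_\lambda(p;z)$. It also applies to the bounded nonnegative variables $s_\lambda(p^*;z)$ and $x_\lambda(p;z)$.

### 3.3 Rules with few prices

The next lemma approximates a convex function by tangents, as in work on convex Pareto curves [8]. The proof is in Appendix A.

**Lemma 3.3.** *Let $\gamma,\eta\in(0,1/10]$ with $1/\eta$ an integer. There is a set $\mathcal P$ of price rules, each satisfying $\rho(c)\ge c$, with $\log|\mathcal P|=O(\gamma^{-1}\log^2(1/\eta))$ and the following property. For every distribution on $[-2,1]$, some $\rho\in\mathcal P$ satisfies*

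$$\Pi(\rho(c),c)\ge(1-\gamma^2)\Pi^*(c)-2\eta\qquad\text{for all }c\ge-11.$$

## 4 Multi-task learning

**Theorem 4.1.** *There is a learner with the following guarantee for all distributions $\mathcal D_{ij}$ on $[0,1]$. If $\boldsymbol b^{(t)}$ is uniform on $[0,1]^n$, then whatever the base values of the other tasks,*

$$\mathbb E[\mathrm{loss}_t]=O\left(\Lambda^2\Big(\frac n{LT}\Big)^{2/3}+\min\Big\{\frac{n\Lambda}{Lm},\sqrt{\frac\Lambda{Lm}}\Big\}\right).$$

Once $T\ge n(Lm)^{3/2}$, the total loss over all $m$ items is $\tilde O(n/L)$. In terms of sample complexity, per-item loss $\varepsilon$ then requires only $Lm=\tilde O(n/\varepsilon)$ values per buyer and task, compared with $\tilde O(1/\varepsilon^2)$ in [19]. By Markov's inequality, the bound also holds, with a larger constant, at 99% of all base value vectors.

For the proof, set $\gamma=(n/(LT))^{1/3}$ and $\eta=1/(LTm)$, and take $\mathcal P$ from Lemma 3.3. We may assume $\gamma\le1/10$, since otherwise never selling meets the bound.

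### 4.1 From price rules to auctions

We process each buyer's data separately, with independent randomness. When discussing one buyer we drop the subscript $i$ and write $b_t$ for her base value in task $t$.

**Definition 4.2.** A *single-buyer learner* maps one buyer's data to price rules $P_{tj}$, one for each task and item. Let $p_{tj}=P_{tj}\oplus(-b_t)$. The learner is *$(\alpha,\xi)$-accurate* if, for all $\mathcal D_1,\dots,\mathcal D_m$:

1. The joint law of the rules $p_{tj}$ does not depend on the base values.
2. For every $t$ and all $\lambda_1,\dots,\lambda_m\in[-1,2]$, with the $j$th terms evaluated under $\mathcal D_j$,
$$\frac1m\sum_j\mathbb E\,G_{\lambda_j}(p_{tj})\le\frac\alpha m\sum_j\mathbb E\,X_{\lambda_j}(p_{tj})+\xi.$$

Given one rule per buyer, the *index auction* computes the index of each bid. It sells to the buyer with the highest positive index, breaking ties in a fixed order, and charges the threshold bid for winning. Indices are monotone, so this is an auction. (A negative threshold may be replaced by zero, which only raises revenue.)

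The two parameters in Definition 4.2 play different roles: only $\xi$ is paid once per buyer.

**Theorem 4.3.** *If $\boldsymbol b^{(t)}$ is uniform and each buyer's rules come from an $(\alpha,\xi)$-accurate learner, then the index auctions satisfy $\mathbb E[\mathrm{loss}_t]\le54\alpha+9n\xi$.*

*Proof.* Fix an item and omit $t$ and $j$. By condition 1, the rules $p_i$, the base values $b_i$ and the fresh draws $z_i$ are all independent. Buyer $i$ has index $\hat w_i=b_i+h_{p_i}(z_i)$ and virtual value $w_i=b_i+\varphi_i(z_i)$.

Add two dummy buyers with index 0, and let $\hat w_{(1)}\ge\hat w_{(2)}$ be the two highest indices. Let $\theta_i\ge\theta_i'$ be the two highest indices among everyone except $i$. Put

$$c_i=\theta_i-b_i,\qquad\lambda_i=\theta_i'-1\in[-1,2].$$

Note that $\theta_i$ and $\lambda_i$ are independent of $(p_i,b_i,z_i)$.

**Step 1: decomposing the loss.** Since $b_i$ is uniform, almost surely $c_i$ is a continuity point of $p_i$ and $h_{p_i}(z_i)\ne c_i$. Buyer $i$ then wins exactly when $z_i\ge p_i(c_i)$, and pays $b_i+p_i(c_i)=\theta_i+p_i(c_i)-c_i$. The winner has $\theta_i=\hat w_{(2)}$, and $\hat w_{(2)}=0$ if nobody wins. Expected revenue is therefore $\mathbb E\hat w_{(2)}+\sum_i\mathbb E[\Pi_i^*(c_i)-g_{p_i}(c_i)]$. By Fact 3.1, the expected loss is

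$$\mathbb EW+\sum_i\mathbb E\,g_{p_i}(c_i),\qquad\text{where }W=\max\{0,w_1,\dots,w_n\}-\hat w_{(2)}-\sum_i(w_i-\theta_i)^+.$$

The cost $c_i$ is uniform on $[\theta_i-1,\theta_i]$, so $\mathbb E\,g_{p_i}(c_i)\le\mathbb E\,G_{\lambda_i}(p_i)$.

**Step 2: bounding $W$.** Let

$$e_i=|x_{\lambda_i}(p_i;z_i)-x_{\lambda_i}(p_i^*;z_i)|=\big|\max\{\hat w_i,\lambda_i+b_i\}-\max\{w_i,\lambda_i+b_i\}\big|.$$

This does not depend on $b_i$. We claim that

$$W\le\sum_ie_i\Big(\mathbf 1\{0\le\hat w_i-\theta_i\le2e_i\}+\mathbf 1\{|w_i-\theta_i|\le e_i\}\Big).\tag{3}$$

Suppose $W>0$. Then the largest virtual value $w_k$ is positive. If $\theta_k=\hat w_{(2)}$, we would have $W\le0$. Hence some $i\ne k$ wins, with $\theta_k=\hat w_i$ and $\theta_i=\hat w_{(2)}$. Keeping only the terms $i$ and $k$ of the sum in $W$ gives

$$W\le\min\{w_k,\hat w_i\}-\max\{w_i,\theta_i\}.$$

Each of $\lambda_i+b_i$, $\lambda_k+b_k$ and $\hat w_k$ is at most $\theta_i$. Therefore $e_i\ge\hat w_i-\max\{w_i,\theta_i\}$ and $e_k\ge w_k-\theta_i$. It follows that $W\le\min\{e_i,e_k\}$ and, since $W>0$, that

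$$\hat w_i-e_i<w_k\le\theta_i+e_k.$$

If $e_i\ge e_k$, then $0\le\hat w_i-\theta_i\le2e_i$. Otherwise $|w_k-\theta_k|\le e_k$. This proves (3).

Each event in (3) has probability at most $2e_i$ over $b_i$. By Theorem 3.2, $\mathbb EW\le4\sum_i\mathbb Ee_i^2\le8\sum_i\mathbb E\,G_{\lambda_i}(p_i)$. The item's expected loss is thus at most $9\sum_i\mathbb E\,G_{\lambda_i}(p_i)$.

**Step 3: summing over buyers.** Over the draw of $b_i$, the event $\hat w_i>\theta_i'$ has probability $\min\{1,x_{\lambda_i}(p_i;z_i)\}\ge\frac13x_{\lambda_i}(p_i;z_i)$. This event holds for at most two buyers, so $\sum_i\mathbb E\,X_{\lambda_i}(p_i)\le6$.

Finally, buyer $i$'s cutoffs for the $m$ items depend only on the other buyers. We may condition on them and apply condition 2. Averaging over items and summing over buyers gives $9(6\alpha+n\xi)$. $\square$

### 4.2 Aligning tasks by their scores

Our main learner searches over alignments of the tasks and prices for the items together. It does not know which cutoffs will matter, so it guards against all of them.

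**The aligned learner:** Let $\Gamma=\eta\mathbb Z\cap[-3,3]$. Give task $t$ the anchor $a_t=v_1^{(1,t)}-u_t$, where the $u_t$ are independent and uniform on $[0,\eta)$.

- A *hypothesis* $f$ consists of a shift $\sigma_t\in a_t+\Gamma$ for each task and a rule $\rho_j\in\mathcal P$ for each item. It proposes $P_{tj}=\rho_j\oplus\sigma_t$.
- A *test* $\boldsymbol\lambda$ is an array of cutoffs $\lambda_{tj}=\tau_t+\nu_j$, with $\tau_t\in a_t+\Gamma$ and $\nu_j\in\Gamma$.

Define

$$\hat S_{\boldsymbol\lambda}(f)=\frac1{LTm}\sum_{\ell,t,j}s_{\lambda_{tj}}\big(P_{tj};v_j^{(\ell,t)}\big),\qquad\Delta(f)=\max_{f',\boldsymbol\lambda}\Big[\hat S_{\boldsymbol\lambda}(f')-(1+6\gamma^2)\hat S_{\boldsymbol\lambda}(f)\Big].$$

The learner returns a uniformly random minimizer $\hat f$ of $\Delta$.

**Theorem 4.4.** *The aligned learner is $(\alpha,\xi)$-accurate with $\alpha=O(\gamma^2)$ and $\xi=O\big(\frac\Lambda{Lm}+\frac{\Lambda^2}{\gamma LT}\big)$.*

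*Proof.* Subtract $b_t$ from the values, anchor, shifts and cutoffs of task $t$. No score changes, and the base values disappear from the procedure. This proves condition 1. It also shows, by symmetry, that the law of $(p_{tj})_j$ is the same for all $t$. It therefore suffices to prove condition 2 on average over tasks. We work in these new coordinates.

**Concentration.** Define $d_t\in[0,\eta)$ by $a_t\in-d_t+\eta\mathbb Z$. Because $u_t$ is uniform, the $d_t$ are independent of all the samples. Condition on them. Every available $\sigma_t$ and $\tau_t$ lies in the fixed set $(-d_t+\eta\mathbb Z)\cap[-4,4]$, and the point $-d_t$ is always available. All pairs $(f,\boldsymbol\lambda)$ thus lie in a fixed set of log-cardinality $O(T\Lambda+m\Lambda^2/\gamma)$, in which all cutoffs are at least $-7$.

For a given test, let $S(f)$, $G(f)$ and $X(f)$ be the averages over $(t,j)$ of the corresponding quantities from Section 3. Let $U$ be the average of $S_{\lambda_{tj}}(p_j^*)$, so that $U=S(f)+G(f)$. Let $\hat U$ be the empirical version of $U$, and put $\hat G(f)=\hat U-\hat S_{\boldsymbol\lambda}(f)$.

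Apply (2) to the $LTm$ independent samples and take a union bound. With probability at least $1-\eta$, every hypothesis and test satisfy

$$|\hat G(f)-G(f)|\le\tfrac12G(f)+\xi_0,\qquad|\hat U-U|\le\tfrac12U+\xi_0,\tag{4}$$

where $\eta\le\xi_0=O\big(\frac\Lambda{Lm}+\frac{\Lambda^2}{\gamma LT}\big)$. Assume that this event holds.

**A good hypothesis.** Let $f^\circ$ use the shifts $-d_t$ and, for item $j$, the rule $\rho_j$ that Lemma 3.3 provides for $\mathcal D_j$. At cost $c$, it posts $\rho_j(c+d_t)-d_t$. Its margin is the nonnegative margin of $\rho_j$ at cost $c+d_t$, and it sells at least as often. Its profit is therefore at least

$$\Pi_j(\rho_j(c+d_t),c+d_t)\ge(1-\gamma^2)\Pi_j^*(c)-3\eta.$$

For every test, then, $G(f^\circ)\le\gamma^2U+O(\eta)$, and by (4), $\hat G(f^\circ)\le\frac32\gamma^2U+O(\xi_0)$.

The bracket in the definition of $\Delta(f)$ equals

$$(1+6\gamma^2)\hat G(f)-\hat G(f')-6\gamma^2\hat U.\tag{5}$$

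By (4), $\hat G(f')\ge-\xi_0$ and $\hat U\ge U/2-\xi_0$. Since $1+6\gamma^2\le2$, we get $\Delta(f^\circ)\le O(\xi_0)$.

**The returned hypothesis.** It follows that $\Delta(\hat f)\le O(\xi_0)$. Taking $f=\hat f$ and $f'=f^\circ$ in (5), for every test,

$$(1+6\gamma^2)\hat G(\hat f)\le\hat G(f^\circ)+6\gamma^2\hat U+O(\xi_0)\le\tfrac{21}2\gamma^2U+O(\xi_0).$$

By (4), $G(\hat f)\le21\gamma^2\big(S(\hat f)+G(\hat f)\big)+O(\xi_0)$. Margins are bounded, so $S(\hat f)=O(X(\hat f))$. As $21\gamma^2<1/2$, we conclude that

$$G(\hat f)\le O(\gamma^2)X(\hat f)+O(\xi_0).$$

Given $\lambda_1,\dots,\lambda_m$, use the test with $\tau_t=-d_t$ and with $\nu_j$ the point of $\Gamma$ nearest to $\lambda_j$. Its cutoffs are within $2\eta$ of the $\lambda_j$, which changes $G$ and $X$ by $O(\eta)$. The failure of (4) adds another $O(\eta)$ in expectation. $\square$

### 4.3 Many buyers

When $n$ exceeds about $\sqrt{Lm}$, it is better to align by sample means, as in [19], and give the winner a discount. The discount is paid once per item, not once per buyer.

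**The discounted learner:** Let $\epsilon=\sqrt{2\log(2T/\eta)/(Lm)}$. Let $\sigma_t$ be the mean of the buyer's $Lm$ values in task $t$, plus $\epsilon/2$. Let $\rho_j$ be the rule from Lemma 3.3 for the empirical distribution of the $LT$ numbers $v_j^{(\ell,t)}-\sigma_t$. Return

$$P_{tj}(c)=\sigma_t-\epsilon+\rho_j(c-\sigma_t-\epsilon).$$

**Theorem 4.5.** *If $\epsilon\le1/2$, the discounted learner is $(\alpha,\xi)$-accurate with $\alpha=O(\gamma^2+\epsilon)$ and $\xi=O\big(\frac{\Lambda^2}{\gamma LT}\big)$.*

The proof is in Appendix A.

*Proof of Theorem 4.1.* We have $n/(\gamma LT)=\gamma^2$. By Theorem 4.3, the aligned learner has loss $O(\Lambda^2\gamma^2+n\Lambda/(Lm))$. The discounted learner has loss $O(\Lambda^2\gamma^2+\sqrt{\Lambda/(Lm)})$, a bound that never selling also meets if $\epsilon>1/2$. Use whichever has the smaller bound. $\square$

Uniformity of the base values is needed only for the sharp dependence on $n$. Suppose instead that the $b_i^{(t)}\in[0,1]$ are independent with densities at most $\kappa$. Steps 1 and 2 of Theorem 4.3 then lose a factor $\kappa$, and Step 3 can be replaced by $X_{\lambda_i}\le3$. The aligned learner with $\gamma=(LT)^{-1/3}$ has loss $\tilde O\big(\kappa n((LT)^{-2/3}+1/(Lm))\big)$.

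### 4.4 Lower bounds

Each term of Theorem 4.1 is necessary. In the next two propositions, all base values are independent and uniform, and $t$ is any task. The proofs are in Appendix B.

**Proposition 4.6.** *For all $n,m,L,T$, there are distributions for which every learner, even one that knows them, has*

$$\mathbb E[\mathrm{loss}_t]=\Omega\Big(\min\Big\{\frac n{Lm},\frac1{\sqrt{Lm}}\Big\}\Big).$$

**Proposition 4.7.** *Let $LT\ge n$. For every learner, even one that knows the base values, there are distributions with $\mathbb E[\mathrm{loss}_t]=\Omega\big((n/(LT))^{2/3}\big)$.*

The restriction to typical tasks is also necessary. Near a base value at which the optimal price jumps, the seller cannot tell which side of the jump she is on.

**Proposition 4.8.** *Let $n=1$. There are distributions such that every learner, even one that knows them, has $\mathbb E[\mathrm{loss}_t]=\Omega(1/\sqrt{Lm})$ for some fixed $b^{(t)}$.*

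## 5 Conclusions

We determined the cost of unknown base values in multi-task auction design. Treating alignment error as adversarial noise gives the right per-task term for the worst task. For a typical task with few buyers it is quadratically pessimistic, because the features that make revenue sensitive to an error also expose that error.

**Future directions:** (1) Can the aligned learner's rate be reached in polynomial time? (2) We sell the items separately. What are the rates for lotteries and for item pricing with unit-demand buyers? (3) Does the improvement persist when tasks are only approximately translates of each other?

**Negative societal impacts:** Base values may reflect income. Our results show that little data is needed to adapt prices to them, which could make price discrimination against small groups easier.

## A Additional proofs about the upper bound (Sections 3.3 and 4.3)

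*Proof of Lemma 3.3.* Let $\mathcal P$ consist of the left-continuous price rules with $\rho(c)\ge c$ that take at most $K$ finite values, with all breakpoints and finite values in $\eta\mathbb Z\cap[-11,1]$. Here $K=O(\gamma^{-1}\log(1/\eta))$ is fixed below. Then $\log|\mathcal P|=O(K\log(1/\eta))$.

Write $q^*(c)=q(p^*(c))$. Consider the points $c\in\eta\mathbb Z$ with $c\ge-11$ and $\Pi^*(c)\ge\eta$. On these points, $\Pi^*\in[\eta,12]$ and $q^*\in[\eta/12,1]$, and both functions are nonincreasing. The points therefore split into at most $K$ consecutive blocks, on each of which both functions vary by a factor of at most $1+\gamma$.

Let $c_k$ be the last point of block $k$. For $c$ in that block, optimality of $p^*(c)$ and $p^*(c_k)$ gives

$$(c_k-c)q^*(c_k)\le\Pi^*(c)-\Pi^*(c_k)\le(c_k-c)q^*(c).$$

Consequently,

$$\begin{aligned}\Pi^*(c)-\Pi(p^*(c_k),c)&\le(c_k-c)\big(q^*(c)-q^*(c_k)\big)\le\gamma(c_k-c)q^*(c_k)\\&\le\gamma\big(\Pi^*(c)-\Pi^*(c_k)\big)\le\gamma^2\Pi^*(c).\end{aligned}$$

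On $(c_{k-1},c_k]$, with $c_0=-\infty$, let $\rho$ equal $p^*(c_k)$ rounded down to the grid. This price is at least $c_k$, and the rounding loses at most $\eta$. Beyond the last block let $\rho=\infty$, which loses at most $\eta$ at grid points.

For any other $c\ge-11$, round $c$ up to the grid. This leaves $\rho(c)$ unchanged, does not increase its profit, and lowers $\Pi^*$ by at most $\eta$. $\square$

*Proof of Theorem 4.5.* The pooled numbers lie in $[-2,1]$, and $P_{tj}(c)\ge c-2\epsilon\ge c-1$, so the learner is well defined. It commutes with translating any task, which gives condition 1.

Let $\mu$ be the average of the means of the $\mathcal D_j$, and let $\delta_t=\sigma_t-b_t-\mu$. By Hoeffding's inequality, with probability at least $1-\eta$, all $\delta_t$ lie in $[0,\epsilon]$. Assume this holds and fix an item. We work with the distribution of $z-\mu$, so the cutoffs of interest lie in $[-2,2]$.

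**Training.** Let $\hat q$ be the empirical survival function of the $LT$ clean samples $z^{(\ell,t)}-\mu$. Each pooled number is a clean sample lowered by at most $\epsilon$. Put $\tilde\rho(c)=\rho(c-\epsilon)$.

On the pooled data at cost $c-\epsilon$, the price $p^*(c)-\epsilon$ earns at least $(p^*(c)-c)\hat q(p^*(c))$. The price $\tilde\rho(c)$ has a nonnegative margin at that cost, and it sells at least as often on the clean data as on the pooled data. So for $c\in[-3,2]$, Lemma 3.3 gives

$$(\tilde\rho(c)-c+\epsilon)\,\hat q(\tilde\rho(c))\ge(1-\gamma^2)(p^*(c)-c)\,\hat q(p^*(c))-2\eta.$$

The left side is at most $5\hat q(\tilde\rho(c))$. Rearranging,

$$(p^*(c)-c)\hat q(p^*(c))-(\tilde\rho(c)-c)\hat q(\tilde\rho(c))\le(\epsilon+10\gamma^2)\hat q(\tilde\rho(c))+3\eta.$$

Integrate over $[\lambda,2]$. This bounds the empirical version of $G_\lambda(\tilde\rho)$ by $(\epsilon+10\gamma^2)$ times the empirical version of $X_\lambda(\tilde\rho)$, plus $O(\eta)$. Apply (2) to both, with a union bound over items, over $\mathcal P$, and over cutoffs in $\eta\mathbb Z\cap[-3,2]$. Except with further probability $\eta$,

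$$G_\lambda(\tilde\rho)\le O(\gamma^2+\epsilon)X_\lambda(\tilde\rho)+O\Big(\frac{\Lambda^2}{\gamma LT}\Big).\tag{6}$$

By Lipschitz continuity, this extends to all $\lambda\in[-3,2]$.

**Deployment.** In the present coordinates, the rule for task $t$ is $p(c)=\tilde\rho(c')-(\epsilon-\delta_t)$, where $c'=c-\delta_t$. Thus $p(c)\le\tilde\rho(c')$ and $p(c)-c+2\epsilon=\tilde\rho(c')-c'+\epsilon\ge0$. It follows that

$$\Pi(p(c),c)+2\epsilon\,q(p(c))\ge\Pi(\tilde\rho(c'),c').$$

Since $\Pi^*(c)\le\Pi^*(c')$, integrating gives

$$G_\lambda(p)\le G_{\lambda-\delta_t}(\tilde\rho)+2\epsilon X_\lambda(p),\qquad X_{\lambda-\delta_t}(\tilde\rho)\le X_\lambda(p).$$

Together with (6), this proves condition 2. The failure events add $O(\eta)$. $\square$

## B Additional proofs about the lower bounds (Section 4.4)

We use the methods of Le Cam and Assouad [17]. As in [5, 9], each buyer has a high value with probability about $1/n$.

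We also use a standard bound for location families [18]. If $\sqrt f$ is absolutely continuous and $\int((\sqrt f)')^2=O(1)$, then $f$ and its translate by $\delta$ have squared Hellinger distance $O(\delta^2)$. The laws of $N$ samples from the two are then at total variation distance

$$O(\delta\sqrt N).\tag{7}$$

Below, $\zeta>0$ is a sufficiently small absolute constant. The distribution $\mathcal D_{\rm lo}$ has density $32\sin^2(16\pi z)$ on $[0,1/16]$.

### B.1 A two-point bound for auctions

Set

$$(\beta,I)=\big(1,[-\tfrac14,-\tfrac18]\big)\ \text{ if }n=1,\qquad(\beta,I)=\big(\tfrac1{4n},[\tfrac18,\tfrac14]\big)\ \text{ if }n\ge2.$$

All distributions in B.1–B.3 have the form $(1-\beta)\mathcal D_{\rm lo}+\beta\mathcal D_{\rm hi}$. Here $\mathcal D_{\rm hi}$ is supported on an interval in $[1/4,1]$. It has density $f$ and survival function $Q$, and $\psi(z)=z-Q(z)/f(z)$ is continuous and strictly increasing. We will use

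$$\psi'=2+\frac Qf\cdot\frac{f'}f.\tag{8}$$

Whenever $\psi(z)\in I$, the mixture has $\varphi(z)=\psi(z)$. For $n=1$ this is regularity. For $n\ge2$ it holds because, at costs above $1/16$, the mixture and $\mathcal D_{\rm hi}$ have the same optimal prices.

Fix a task and an item. Let $\bar\theta_i=\max\{0,\max_{k\ne i}w_k\}$. Let $E_i$ be the event that $z_k\le1/16$ for all $k\ne i$ and that $\bar\theta_i-I\subseteq[0,15/16]$.

We claim that $\Pr[E_i]\ge1/30$. For $n=1$ the event is certain. For $n\ge2$, the first requirement gives $\bar\theta_i\le17/16$, so it suffices that one fixed buyer $k\ne i$ also has $w_k\ge1/4$. At cost $-1/2$, price 0 earns $1/2$, so the optimal price sells with probability at least $1/3$. Hence $z_k\le1/16$ and $\varphi_k(z_k)\ge-1/2$ with probability at least $1/3-1/8$. Independently, $b_k\ge3/4$ with probability $1/4$, and the remaining buyers have $z\le1/16$ with probability at least $3/4$. The product exceeds $1/30$.

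For any allocation $y$ and any $i$, we have $\sum_{k\ne i}y_kw_k\le(1-y_i)\bar\theta_i$. Therefore

$$\max\{0,w_1,\dots,w_n\}-\sum_ky_kw_k\ \ge\ R_i:=|w_i-\bar\theta_i|\cdot\big|y_i-\mathbf 1\{w_i>\bar\theta_i\}\big|.$$

The events $E_i\cap\{z_i\ge1/4\}$ are disjoint. By Fact 3.1(b), the item's expected loss is at least

$$\sum_i\mathbb E\big[R_i\,\mathbf 1\{E_i,\ z_i\ge1/4\}\big].\tag{9}$$

Now fix $i$. Condition on everything concerning the other buyers, on buyer $i$'s base values in other tasks, and on the learner's randomness. Suppose $E_i$ holds.

**Lemma B.1.** *Consider two scenarios $k=0,1$, each indexed by $b\in[0,15/16]$. In scenario $k$, buyer $i$'s fresh value is $b+z$, where $z$ has density $f_k$, and her virtual value is $b+\varphi_k(z)$. Suppose that for each $b$, the learner's inputs in the two scenarios are within total variation distance $1/2$. Suppose also that on a set $Z$,*

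$$f_0,f_1\ge f_{\min},\qquad\varphi_0,\varphi_1\in I,\qquad|\varphi_0-\varphi_1|\ge d.$$

*Then*

$$\sum_{k=0,1}\int_0^{15/16}\mathbb E_{k,b}\big[R_i\mathbf 1\{z\in Z\}\big]\,db\ \ge\ \frac{f_{\min}|Z|d^2}8.$$

*Proof.* Fix $z\in Z$. Let $b$ range over the open interval between $\bar\theta_i-\varphi_0(z)$ and $\bar\theta_i-\varphi_1(z)$. This interval has length at least $d$ and lies in $[0,15/16]$.

The bids are the same in both scenarios, but $\mathbf 1\{w_i>\bar\theta_i\}$ differs. The two expectations of $|y_i-\mathbf 1\{w_i>\bar\theta_i\}|$ therefore sum to at least $1/2$. In both scenarios, $|w_i-\bar\theta_i|$ is at least the distance from $b$ to the nearer endpoint, and this distance integrates to at least $d^2/4$. Integrating over $Z$ completes the proof. $\square$

### B.2 Unknown base values

*Proof of Proposition 4.6.* Let $\omega=\frac1{100}\max\{1/n,1/\sqrt{Lm}\}$ and $\delta=\zeta/\sqrt{Lm}$. Give every buyer and item the same distribution, with

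$$f(z)=C\,r(z)^2(1-z)^2\ \text{ on }[1/2,1],\qquad r(z)=\min\Big\{1,\frac{z-1/2}\omega\Big\}.$$

The normalizing constant $C$ lies in $[24,26]$. The density is log-concave, so $\psi$ is strictly increasing.

**The shift is hard to detect.** For the mixture, the integral preceding (7) is $O(1+\beta/\omega)=O(1)$. Changing $b_i^{(t)}$ by $\delta$ affects only $Lm$ observations. By (7), it changes the law of the data by at most $1/2$ in total variation.

**The virtual value is steep.** On $(1/2,1/2+\omega]$, the function $\psi$ rises from $-\infty$ to above $1/3$. This interval thus contains $\psi^{-1}(I)$. On $\psi^{-1}(I)$, we have $Q\ge0.9$ and $Q/f=z-\psi\in[1/4,1]$. Hence $f\ge0.9$ and $r\ge1/3$, and so

$$\frac{f'}f=\frac2{r\omega}-\frac2{1-z}\in\Big[\frac1\omega,\frac6\omega\Big].$$

By (8), $2+1/(4\omega)\le\psi'\le7/\omega$ there. In particular, the preimage of each half of $I$ has length at least $\omega/112\ge\delta$.

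**The loss.** Let $Z$ be the preimage of the upper half of $I$, so that $Z-\delta\subseteq\psi^{-1}(I)$. Compare base value $b$ with base value $b+\delta$. In the notation of Lemma B.1, $\varphi_0(z)=\psi(z)$ and $\varphi_1(z)=\delta+\psi(z-\delta)$. On $Z$,

$$\psi(z-\delta)\le\varphi_1(z)\le\varphi_0(z)-\frac\delta{4\omega},$$

so both lie in $I$. The lemma applies with $f_{\min}=0.9\beta$ and $d=\delta/(4\omega)$.

Each of its two integrals is at most the conditional expectation of buyer $i$'s term in (9). That term is therefore $\Omega(\beta\delta^2/\omega)$. Summing over buyers, each item loses

$$\Omega(\delta^2/\omega)=\Omega\Big(\min\Big\{\frac n{Lm},\frac1{\sqrt{Lm}}\Big\}\Big).\qquad\square$$

### B.3 Unknown distributions

*Proof of Proposition 4.7.* Start with $\mathcal D_{\rm hi}$ uniform on $[1/4,1]$, so that $\psi(z)=2z-1$. The preimage of the middle half of $I$ has length $1/32$. Divide it into cells of width $a=1/\big(32\lceil(LT/n)^{1/3}\rceil\big)$.

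Draw an independent fair bit for every buyer, item and cell. If the bit of the cell $[z_0,z_0+a]$ is 1, replace the survival function on that cell by

$$Q(z)=\tfrac43\big(1-z-\zeta a^2\sin^2(\pi u)\big),\qquad u=(z-z_0)/a.$$

The density becomes $\frac43(1+\pi\zeta a\sin2\pi u)$. By (8), $\psi'=2+O(\zeta)>0$. Moreover,

$$\psi(z)-(2z-1)=\frac{(1-z)\pi\zeta a\sin2\pi u+\zeta a^2\sin^2\pi u}{1+\pi\zeta a\sin2\pi u}.$$

This is $O(\zeta a)$, so $\psi$ stays in $I$. Since $z\le5/8$, it is at least $\zeta a/2$ for $u\in[1/8,3/8]$.

Flipping one bit affects $LT$ observations, each by $O(\beta\zeta^2a^3)$ in $\chi^2$-divergence. As $LT\beta a^3\le1$, the law of the data changes by at most $1/2$ in total variation.

Condition on the other bits and apply Lemma B.1, with the same base value in both scenarios, $f_{\min}=\beta$, $|Z|=a/4$ and $d=\zeta a/2$. On average over its bit, each cell contributes $\Omega(\beta a^3)$ to (9). There are $n/(32a)$ cells per item, so the average loss is $\Omega(a^2)=\Omega\big((n/(LT))^{2/3}\big)$. Some choice of the bits attains at least this average. $\square$

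### B.4 The worst task

*Proof of Proposition 4.8.* Give every item the equal mixture of $\mathcal D_{\rm lo}$ and its translate by $15/16$. Posting the price $b+r$ earns $(b+r)q(r)$. Let $V_-(b)$ be the maximum of this over $r\le3/4$, and let $V_+(b)$ be the maximum over $r\ge1/4$.

Take $b\in[0.8,1]$. The choice $r=0$ earns $b$, while any $r\in[1/16,3/4]$ earns at most $(b+3/4)/2<b$. A maximizer for $V_-$ thus has $r\le1/16$ and $q(r)\ge b/(b+1/16)>0.9$. So $V_-$ has slope at least $0.9$, whereas $V_+$ has slope at most $1/2$. Also,

$$V_-(0.8)\le0.8625<0.86875\le V_+(0.8),\qquad V_+(1)<1\le V_-(1).$$

The two functions therefore cross at some $b_0\in(0.8,1)$.

Let $\delta=\zeta/\sqrt{Lm}$. At base value $b_0+\delta$, any price of at least $b_0+1/2$ earns at most $V_+$ and so loses at least $0.4\delta$. At base value $b_0-\delta$, any lower price earns at most $V_-$ and so loses at least $0.4\delta$.

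A single-buyer auction earns no more than the random posted price that implements its allocation rule. By (7), the data under the two base values are within total variation distance $1/2$. The two expected losses thus sum to at least $0.2\delta$. $\square$
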